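\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp Thresholds for Recovering Identical Communities from an Infinite Preferential Attachment Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a preferential attachment graph with communities, the label of any fixed vertex can eventually be read from the growth rate of its degree, provided the communities have different growth rates. Hajek and Sankagiri left open what happens when the rates are tied. Sharp thresholds are derived here for ties between statistically identical communities. Above the threshold, the growing graph determines the labels of all vertices, up to symmetry. Below it, no pair of vertices can be classified consistently, and the correlation between the labels of the first $n$ vertices and any estimate vanishes as $n\to\infty$, even if the graph is observed forever. For trees, the threshold is found for any number of identical communities, including the boundary case. Recovery in trees is due to competition between vertices, an effect that is absent from the local limit, and it can be possible for weak communities while impossible for strong ones. For two or more edges per vertex, a condition of Kesten--Stigum type is shown to be sufficient for any number of identical communities, and sharp for two.
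\end{abstract}

\section{Introduction}

The goal of community detection is to infer hidden vertex labels from the edges of a graph. For the stochastic block model, much is known about when this can be done \cite{Abbe,MNS}. That model is static and has light-tailed degrees. Jordan \cite{Jordan} added labels to the Barab\'asi--Albert model of a growing network \cite{BA}, and Hajek and Sankagiri \cite{HS} posed the problem of recovering them.

Growth raises a question with no counterpart in the sparse block model. A fixed vertex keeps acquiring neighbors, so one can hope to classify it without error. It is shown in \cite{HS} that the degree of a vertex with label $v$ grows like $t^{\theta_v^*+o(1)}$. Thus any fixed set of vertices can be classified consistently if the rates $\theta_v^*$ are distinct. But the usual benchmarks have statistically identical communities, and their rates are necessarily tied. This is also the case in which the message passing algorithm of \cite{HS} needs correctly classified early vertices as seeds. The simulations in \cite{HS} suggest consistency for some tied models and not for another, and the paper ends with the possibility that consistent recovery sometimes fails.

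This paper determines when it fails. Suppose $q\ge2$ of the communities are identical, and each vertex brings $m$ edges. Three further numbers matter: the common growth rate $\theta$ of the identical communities, the probability $\kappa$ that an edge leaving one of them ends in one of them, and the contrast $\lambda$ between them. Put $\mu=\kappa(1-\theta)\lambda^2$. For $m=1$, every fixed set of vertices can be classified consistently if and only if
\begin{equation}\label{eq:tree}
3\theta+(1-2\kappa)\mu\ \ge\ 2 .
\end{equation}
For $m\ge2$ this is possible if
\begin{equation}\label{eq:graph}
\theta+\big(m+\sqrt{m^2-1}\big)\mu\ >\ \tfrac12 ,
\end{equation}
and for $q=2$ it is impossible if the reverse strict inequality holds.

The two conditions have different origins. Condition \eqref{eq:graph} expresses that information percolates along the paths of the graph. In a tree, two vertices are joined by only one path, which cannot determine whether their labels agree. However, members of the same community compete for the same children. If one community is ahead by chance, its members grow slightly more slowly, and \eqref{eq:tree} is the condition for this vanishing effect to be observable.

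\paragraph{Organization of the paper}
Section \ref{sec:prelim} gives the model and the asymptotics that are needed, including a proof of Conjecture 1 of \cite{HS} on degree growth. Section \ref{sec:trees} treats $m=1$. Section \ref{sec:graphs} treats $m\ge2$ and applies the result to the examples of \cite{HS}. The proofs are in the appendices.

\paragraph{Related work}
Wang and Wang \cite{WW} recover the labels of hubs in a related model without knowing the arrival order. They assume that the communities have different neighbor degree distributions, which excludes identical communities. Wang and Xu \cite{WX} classify central vertices when each community is a separately grown tree. Ben-Hamou and Velona \cite{BV} study recursive trees in which vertices arrive in pairs with opposite labels. They estimate the affinity parameter by counting collisions and show that strong communities can be partially recovered. Broadcasting on recursive trees is studied in \cite{ADLV}. There the labels do not affect the tree, so there is no competition.

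Local limits of preferential attachment graphs are found in \cite{BBCS}, and with labels in \cite{ABBP}. Hazra, van der Hofstad and Ray \cite{HHR} found the percolation threshold of affine preferential attachment graphs. Condition \eqref{eq:graph} is the analogous percolation condition for the subgraph spanned by the identical communities, with retention probability $\lambda^2$, as the theory of reconstruction on trees \cite{EKPS,JM} would suggest. A local limit does not give the converse, because a fixed vertex has infinite degree in the infinite graph. The tree case shows that effects which vanish locally can decide the answer.

Several standard ideas are used: martingale limits for urns \cite{Janson}, estimators built from flows \cite{EKPS,Lyons}, revealing a few random labels \cite{Montanari}, the second moment method \cite{MNS}, and exponential moments of the overlap of two posterior samples \cite{Talagrand}. For $m\ge2$ the second moment diverges even below the threshold. We get around this by a contraction argument that runs backward in time.

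\section{Preliminaries and some asymptotics}\label{sec:prelim}

\subsection{The model}

The model is that of \cite{Jordan,HS}. Its parameters are an integer $m\ge1$, a strictly positive probability vector $\rho$ on $[r]$, a strictly positive $r\times r$ matrix $\beta$, and an initial graph with $t_o$ vertices, $mt_o$ edges and no isolated vertices. The labels $\ell_1,\ell_2,\ldots$ are independent with distribution $\rho$.

Each edge consists of two half edges, and a half edge carries the label of its vertex. To form $G_{t+1}$ from $G_t$, vertex $t+1$ is added with $m$ edges. If $\ell_{t+1}=u$, each of these edges independently \emph{selects} a half edge of $G_t$, giving weight $\beta_{uv}$ to each half edge with label $v$. The new edge has a \emph{tail} at vertex $t+1$ and a \emph{head} at the vertex of the selected half edge. We call the head a \emph{copy} of the selected half edge. As in \cite{HS}, the parameters and the arrival order are known to the estimator. Write $G_\infty$ for the union of the graphs and $d_i(t)$ for the degree of $i$ in $G_t$.

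Let $\eta_t$ be the empirical distribution of the labels of the half edges of $G_t$. Jordan \cite{Jordan} (see also \cite[Proposition 1]{HS}) showed that $\eta_t\to\eta^*$ a.s., where $\eta^*$ is the unique probability vector with
\[
2\eta^*_v=\rho_v+(\rho K)_v,\qquad K(u,v)=\frac{\beta_{uv}\eta_v^*}{\sum_{v'}\beta_{uv'}\eta^*_{v'}} .
\]
The growth rate of label $v$ is $\theta_v^*=(\rho K)_v/(2\eta_v^*)\in(0,1)$. Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, and $C$ is a constant that can change from line to line.

\subsection{Large time evolution of degree}

The following proposition is proved in Appendix \ref{app:degree}. Its second statement is Conjecture 1 of \cite{HS}.

\begin{proposition}\label{prop:degree}
(Sharp degree growth) There is $\epsilon_0\in(0,1)$ such that $|\eta_t-\eta^*|=o(t^{-\epsilon_0})$ a.s. For each vertex $i$, the ratio $d_i(t)/t^{\theta^*_{\ell_i}}$ converges a.s. to a finite, strictly positive limit.
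\end{proposition}

\subsection{Identical communities}

From now on, assume there is a set $B\subseteq[r]$ of $q\ge2$ labels such that $\rho$ and $\beta$ are invariant under all permutations of $B$. These labels have a common growth rate $\theta$. Assume the growth rates of the other labels, if there are any, differ from each other and from $\theta$. The \emph{class} of a vertex is $B$ if its label is in $B$, and is its label otherwise. By Proposition \ref{prop:degree}, $G_\infty$ determines all classes.

For $u,v\in B$, the affinity $\beta_{uv}$ equals some $b_1$ if $u=v$ and some $b_2$ if $u\ne v$. Assume $b_1\ne b_2$. For $u\in B$ define
\[
\lambda=\frac{b_1-b_2}{b_1+(q-1)b_2},\qquad \kappa=\sum_{v\in B}K(u,v),\qquad \nu=\kappa(1-\theta),\qquad \mu=\nu\lambda^2 .
\]
Then $0<|\lambda|<1$. Represent the labels in $B$ by \emph{spins}, which are the vertices of a regular simplex in $\mathbb R^{q-1}$ with $\sigma\cdot\sigma'=q\one\{\sigma=\sigma'\}-1$. A uniform spin has mean zero and identity covariance. For $q=2$ the spins are $\pm1$. Within $B$ the affinities are $\bar b(1+\lambda\sigma\cdot\sigma')$, where $\bar b=(b_1+(q-1)b_2)/q$.

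Write $\sigma_i$ for the spin of a vertex $i$ and $s_k$ for the spin of a half edge $k$. Let $N_t$ be the number of half edges of class $B$ in $G_t$ and $x_t$ their average spin. With $\rho_B=\sum_{v\in B}\rho_v$, we have $N_t/t\to\zeta\triangleq m\rho_B/(1-\theta)$ and $x_t\to0$ a.s.

The \emph{record} up to time $t$ lists the classes of the vertices in $[t]$ and, in order, the half edges they selected. It generates a $\sigma$-field $\calG_t$. Adding the spins gives $\calF_t$. Given the graph and the labels, the extra choices in the record are uniform. Hence conditioning the labels on $\calG_\infty$ is the same as conditioning on $G_\infty$.

Let $\PP$ be the law of the model, and $\QQ$ the law of the \emph{merged model}, in which $b_1$ and $b_2$ are replaced by $\bar b$. Both have the same $\eta^*$. Let $\kappa_t$ be the probability under $\QQ$, given $\calG_t$, that an edge of a new vertex of class $B$ selects a half edge of class $B$. Then $\kappa_t\to\kappa$. The density of $\PP$ with respect to $\QQ$ on $\calF_T$ is $\prod_{t_o\le t<T}w_t$. Here $w_t=1$ if vertex $t+1$ is not of class $B$, and otherwise
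\begin{equation}\label{eq:w}
w_t=\frac{\prod_k(1+\lambda\,\sigma_{t+1}\cdot s_k)}{(1+\kappa_t\lambda\,\sigma_{t+1}\cdot x_t)^m},
\end{equation}
where $k$ runs over the selected half edges of class $B$, with multiplicity. All factors are bounded above and away from zero. Under $\QQ$, the spins are independent and uniform given the record.

The idealization $\eta_t\equiv\eta^*$ used in \cite{HS} sets $x_t=0$ in \eqref{eq:w}. The next proposition, proved in Appendix \ref{app:imbalance}, gives the actual size of $x_t$. Let
\[
\gamma=\theta-\kappa\mu,\qquad \alpha=\theta+\mu,\qquad\text{so that }\gamma<\alpha<1 .
\]

\begin{proposition}\label{prop:imbalance}
(Imbalance) For every $\gamma'>\max\{\gamma,1/2\}$, $|x_t|=o(t^{\gamma'-1})$ a.s. If $\gamma>1/2$, then $t^{1-\gamma}x_t$ converges a.s. to a random vector $W$, and the numbers $W\cdot\sigma$, for the $q$ spins $\sigma$, are a.s. distinct.
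\end{proposition}

\subsection{Recoverable and hidden communities}

Call the communities \emph{recoverable} if $G_\infty$ a.s. determines, for all $i$ and $j$, whether $\ell_i=\ell_j$. By martingale convergence, this means that the labels of any fixed finite set can be estimated from $G_T$, up to a permutation of $B$, with error probability tending to zero.

Let $c_{ij}=\E[\sigma_i\cdot\sigma_j\mid\calG_\infty]$ if $i$ and $j$ are of class $B$, and $c_{ij}=0$ otherwise. Call the communities \emph{hidden} if both of the following hold.
\begin{enumerate}
\item For every $i\ne j$, the minimum error probability for deciding from $G_\infty$ whether $\ell_i=\ell_j$ is strictly positive.
\item $n^{-2}\sum_{i,j\le n}\E[c_{ij}^2]\to0$ as $n\to\infty$.
\end{enumerate}
The second property implies that $n^{-1}\sum_{i\le n}\hat\sigma_i\sigma_i^{\top}\to0$ in mean square for any estimated spins $\hat\sigma_i$ based on $G_\infty$, the sum being over class $B$. So no estimator does better than guessing.

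For two spin assignments $\sigma,\sigma'$ on the same record, define
\[
D_t=\sum_k s_k s_k'^{\top},\qquad R_t=D_t/N_t,
\]
where the sum is over the half edges of class $B$ in $G_t$. We call $R_t$ the \emph{overlap}. (Averages over an empty set are zero.) Angle brackets denote the average over two independent samples from a posterior distribution. For the posterior given $\calG_\infty$,
\begin{equation}\label{eq:overlap}
\langle|R_n|^2\rangle=N_n^{-2}\sum_{i,j\le n}d_i(n)d_j(n)c_{ij}^2 .
\end{equation}
The corresponding identity holds for any information containing $\calG_n$. Hence $\E\langle|R_n|^2\rangle$ can only increase when more is revealed, and its value given $\calG_\infty$ is the limit of its values given $\calG_T$. The following is proved in Appendix \ref{app:overlap}.

\begin{proposition}\label{prop:overlap}
(Overlap criterion) Suppose that, for the posterior given $\calG_\infty$, $\E\langle|R_n|^2\rangle\to0$ along a sequence $n_j\to\infty$ with $n_{j+1}/n_j$ bounded. Then the communities are hidden.
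\end{proposition}

\section{Community recovery in trees}\label{sec:trees}

\begin{proposition}\label{prop:tree}
(Threshold for $m=1$) Let $m=1$ and $q\ge2$.

(a) If $3\theta+(1-2\kappa)\mu\ge2$, the communities are recoverable, and the laws of $G_\infty$ under $\PP$ and $\QQ$ are mutually singular.

(b) If $3\theta+(1-2\kappa)\mu<2$, the communities are hidden, and the law of $G_\infty$ under $\PP$ is absolutely continuous with respect to its law under $\QQ$.
\end{proposition}

The proof is in Appendices \ref{app:treea} and \ref{app:treeb}. The idea is as follows. By \eqref{eq:w}, the rate at which a half edge with spin $s$ is selected is perturbed by about $-\kappa\mu\,x_t\cdot s$, which has order $t^{\gamma-1}$ if $\gamma>1/2$. An observer can watch a vertex together with its descendants, whose spins are correlated with its own. Their effective number of half edges grows like $t^\alpha$. The accumulated signal to noise ratio is thus of order $\sum_t t^{\alpha-1}t^{2\gamma-2}$. It diverges exactly when $\alpha+2\gamma\ge2$, which is \eqref{eq:tree}.

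\begin{remark}
If $x_t$ is replaced by zero in \eqref{eq:w}, the posterior law of the spins becomes a Markov chain along the edges of a forest, with strictly positive transition probabilities. No relation between two spins is then ever determined. Thus the idealization $\eta_t\equiv\eta^*$ loses all of the information used in part (a).
\end{remark}

Condition \eqref{eq:tree} can be written as $(1-\theta)\big(3+\kappa(2\kappa-1)\lambda^2\big)\le1$. It always holds if $\theta\ge3/4$ and never holds if $\theta\le15/23$. As $\lambda\to0$, the critical growth rate tends to $2/3$.

\begin{example}[Symmetric communities]
If $B=[r]$, then $\theta=1/2$ and $\QQ$ is the Barab\'asi--Albert model. For every $r$ and every $\lambda$, the communities are hidden, and no consistent test can tell that they are present. This makes precise the observation in \cite{HS} that this case appears to be difficult.
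\end{example}

\begin{example}[Stronger communities can be harder to recover]
Let $B=\{2,3\}$ and
\[
\rho=(0.7,\,0.15,\,0.15),\qquad
\beta=\begin{pmatrix}27&43&43\\ 1&9(1+\lambda)&9(1-\lambda)\\ 1&9(1-\lambda)&9(1+\lambda)\end{pmatrix}.
\]
Then $\eta^*=(\frac12,\frac14,\frac14)$, $\theta_1^*=0.3$, $\theta=0.7$ and $\kappa=0.9$. The communities are recoverable if $0<\lambda^2\le25/54$ and hidden if $\lambda^2>25/54$. A larger contrast makes the imbalance decay faster, and here this outweighs the stronger correlation along edges.
\end{example}

\section{Community recovery with two or more edges per vertex}\label{sec:graphs}

\begin{proposition}\label{prop:graph}
(Threshold for $m\ge2$) Let $m\ge2$.

(a) If $q\ge2$ and $\theta+(m+\sqrt{m^2-1})\mu>1/2$, the communities are recoverable.

(b) If $q=2$ and $\theta+(m+\sqrt{m^2-1})\mu<1/2$, the communities are hidden.
\end{proposition}

The proof is in Appendices \ref{app:grapha} and \ref{app:graphb}. Both parts lead to the same polynomial,
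\begin{equation}\label{eq:g}
g(a)=-a+\theta(2a+a^2)+m(1-\theta)a^2+2m\mu a(1+a)+(m-1)\kappa\lambda^2\mu(1+a)^2 .
\end{equation}
With $u=a/(1+a)$,
\[
\frac{g(a)}{(1+a)^2}=(m+1)(1-\theta)u^2-(1-2\theta-2m\mu)u+\frac{(m-1)\mu^2}{1-\theta}.
\]
Under the hypothesis of (a), $1-2\theta-2m\mu<2\sqrt{m^2-1}\,\mu$, so $g(a)>0$ for all $a>0$. Under the hypothesis of (b), the quadratic has a negative minimum at a point $u\in(0,1)$, so $g(a)<0$ for some $a>0$.

\begin{example}[The examples of \cite{HS}]
The symmetric models, with any number of communities, and version I of the three community example have $\theta\ge1/2$. They are recoverable for all $m\ge2$. Version II has $m=5$, uniform $\rho$, and
\[
\beta=\begin{pmatrix}4&1&1\\2&4&1\\2&1&4\end{pmatrix}.
\]
This is the example that casts doubt on consistent recovery in \cite{HS}, because two vertices of class $B=\{2,3\}$ have too few common children. Here $\theta\approx0.438$, $\kappa\approx0.646$ and $\lambda=0.6$. The left side of \eqref{eq:graph} is about $1.73$, so the whole graph does determine the labels. Now replace the entries $4$ and $1$ within $B$ by $2.5(1\pm\lambda)$, which leaves $\theta$ and $\kappa$ unchanged. The communities become hidden when $|\lambda|$ falls below a critical value of about $0.13$. So consistent recovery can indeed fail.
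\end{example}

\begin{remark}[Detection without recovery]\label{rmk:detect}
Let $m\ge2$, and let $k,l$ be half edges of class $B$ in $G_t$. By \eqref{eq:w}, the probability given $\calF_t$ that vertex $t+1$ has class $B$ and its first two edges select $k$ and $l$ is
\begin{equation}\label{eq:pair}
\rho_B(\kappa_t/N_t)^2\big(1+\lambda^2s_k\cdot s_l+O(|x_t|)\big).
\end{equation}
As in \cite{BV}, count collisions, meaning steps of this kind with $k=l$. By L\'evy's extension of the Borel--Cantelli lemma, their number up to time $T$, divided by $\ln T$, converges a.s. to $\rho_B\kappa^2(1+(q-1)\lambda^2)/\zeta$. Thus $\PP$ and $\QQ$ are mutually singular, and $\lambda^2$ is determined by $G_\infty$, even when the communities are hidden. In the two community block model, by contrast, detection is impossible below the recovery threshold \cite{MNS}.
\end{remark}

\section{Conclusion}

When growth rates are tied by symmetry, unbounded degrees do not guarantee that the early vertices can be classified. Their labels can be revealed by the paths of the graph or, in a tree, by competition. Each mechanism has an explicit threshold. For $m\ge2$, this paper does not settle the case of equality in \eqref{eq:graph}, or the converse for $q\ge3$. It does not treat ties that arise without full permutation symmetry. The results concern optimal inference, so the conjecture in \cite{HS} about the particular joint estimation algorithm is also not addressed.

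\appendices

\section{Proof of Proposition \ref{prop:degree}}\label{app:degree}

Let $y_{t,v}=\eta_{t,v}/\eta_v^*-1$ and $\|y\|^2=\sum_v\eta_v^*y_v^2$. Given $y_t=y$, the expected number of new half edges with label $v$, divided by $2m\eta_v^*$, is
\begin{equation}\label{eq:lin}
\frac1{2\eta_v^*}\Big(\rho_v+\sum_u\rho_uK(u,v)\frac{1+y_v}{1+(Ky)_u}\Big)
=1+\theta_v^*y_v-\frac1{2\eta_v^*}\sum_u\rho_uK(u,v)(Ky)_u+O(\|y\|^2).
\end{equation}
Subtracting $1+y_v$ gives $(t+1)\E[y_{t+1,v}-y_{t,v}\mid\calF_t]$. Multiplying that quantity by $\eta^*_vy_v$ and summing over $v$ gives
\[
-\sum_v\eta_v^*(1-\theta_v^*)y_v^2-\frac12\sum_u\rho_u(Ky)_u^2+O(\|y\|^3).
\]
The increments of $y_t$ are $O(1/t)$. So there is $c\in(0,1)$ such that
\[
\E[\|y_{t+1}\|^2\mid\calF_t]\le(1-c/t)\|y_t\|^2+Ct^{-2}
\]
whenever $y_t$ is in a fixed neighborhood of zero, which a.s. holds eventually. Hence $t^{c/2}\|y_t\|^2$ satisfies the supermartingale inequality up to a.s. summable adapted errors. A nonnegative process with this property converges a.s. \cite{RS}. The first statement follows for any $\epsilon_0<c/4$.

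Write $d_t=d_i(t)$ and $\xi_t=d_{t+1}-d_t\in\{0,\ldots,m\}$. By the first statement, $\E[\xi_t/d_t\mid\calF_t]=\theta^*_{\ell_i}/t+o(t^{-1-\epsilon_0})$ a.s. Also $\sum_t(\xi_t/d_t)^2\le m^2\sum_{k\ge1}k^{-2}$. Thus the martingale obtained by centering the terms $\xi_t/d_t$ is bounded in $L^2$, and the differences $\ln(d_{t+1}/d_t)-\xi_t/d_t$ are summable. So $\ln d_t-\theta^*_{\ell_i}\ln t$ has a finite limit a.s. \qed

\section{Proof of Proposition \ref{prop:imbalance}}\label{app:imbalance}

Fix distinct labels $u,v\in B$, with spins $\sigma,\sigma'$. Let $\Delta_t$ be the number of half edges with label $u$ minus the number with label $v$. Since $x_t\cdot(\sigma-\sigma')=q\Delta_t/N_t$, it suffices to show that $\Delta_t=o(t^{\gamma'})$, and that $t^{-\gamma}\Delta_t$ has a nonzero limit if $\gamma>1/2$.

The conditional mean of $\Delta_{t+1}-\Delta_t$ is a smooth function of $\eta_t$ that changes sign when coordinates $u$ and $v$ are exchanged. It therefore equals $\gamma_t\Delta_t/t$, where $\gamma_t$ is a bounded smooth function of $\eta_t$. To evaluate this function at $\eta^*$, take $y$ in \eqref{eq:lin} supported on $B$ with sum zero. Then $Ky=\kappa\lambda y$, and the linear term in \eqref{eq:lin} is $(\theta-(1-\theta)\kappa^2\lambda^2)y_v=\gamma y_v$. Hence $\gamma_t=\gamma+o(t^{-\epsilon_0})$ a.s.

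Let $\pi_t=\prod_{t_1\le j<t}(1+\gamma_j/j)$ for a large constant $t_1$. Then $\pi_t/t^\gamma$ has a positive finite limit, and $M_t=\Delta_t/\pi_t$ is a martingale. The increments of $\Delta_t$ are bounded. Their conditional variances are bounded below, since changing the label of the new vertex from $u$ to $v$, with the same selections, changes the increment by $2m$. So the conditional variance of $M_{t+1}-M_t$ is of order $\pi_{t+1}^{-2}$. The martingale strong law gives $M_t=o(t^{\gamma'-\gamma})$. If $\gamma>1/2$, then $M_t$ converges to a limit $M_\infty$.

To see that $M_\infty\ne0$, fix $\gamma''\in(1/2,\gamma)$, and let $S$ be the first $t\ge n$ with $\gamma_t<\gamma''$. Then $\PP(S=\infty\mid\calF_n)\to1$ in probability as $n\to\infty$. The martingale $(\pi_nM_{t\wedge S})_{t\ge n}$ starts at $\Delta_n$ and has increments bounded by $C(n/t)^{\gamma''}$. Its limit $M'$ satisfies
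\[
\E[M'^4\mid\calF_n]\le C(\Delta_n^2+n)^2,\qquad
\E[M'^2\mid\calF_n]\ge\Delta_n^2+C^{-1}n\,\PP(S=\infty\mid\calF_n),
\]
where the second bound uses the steps between $n$ and $2n$. By the Cauchy--Schwarz inequality, $\PP(M_\infty\ne0\mid\calF_n)$ exceeds a positive constant with probability tending to one. L\'evy's zero--one law gives $M_\infty\neq0$ a.s. \qed

\section{Proof of Proposition \ref{prop:overlap}}\label{app:overlap}

Property 2) holds along $(n_j)$ by \eqref{eq:overlap}. It then holds for all $n$ because $\sum_{i,j\le n}c_{ij}^2$ increases with $n$.

For property 1), given two labelings $\ell,\ell'$ with the same classes, call the pair of labels of a vertex or half edge its \emph{type}. The law of the record after time $n$ depends on $\calF_n$ only through the labels of the half edges, and it is equivariant under renumbering them. So whether the two future laws determined by $\ell$ and $\ell'$ are mutually singular depends only on the number of half edges of each type at time $n$.

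Take two posterior samples given $\calG_\infty$. Each is distributed like the true labeling, so $x_n$, $x_n'$ and $R_n$ tend to zero in probability along the sequence. Hence, for large $n$ in the sequence, there is a vector of type counts that occurs with positive probability and has entries $2mn(\eta_v^*+o(1))$ for types $(v,v)$ with $v\notin B$, and $2mn(\eta^*_v/q+o(1))$ for types $(u,v)\in B^2$. Because it occurs with positive probability, the two future laws are not mutually singular.

We construct another graph on $[n]$, with two labelings, that has the same counts. Give $i$ type $(u,u)$ and $j$ type $(u,v)$, for distinct $u,v\in B$. Assign the other types so that every type occurs among the first $C$ vertices, and the type frequencies are $\rho_v+o(1)$ and $\rho_v/q+o(1)$, respectively. Attach the first $C$ vertices arbitrarily, and place all remaining tails. Since $2\eta_v^*>\rho_v$, each type is still short of its required count. The shortfalls add up to the number of remaining heads, so these heads can be placed to give exactly the required counts.

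Both labeled graphs have positive probability, and their future laws are not mutually singular. One has $\ell_i=\ell_j$ and the other does not. So the minimum error probability is positive. \qed

\section{Proof of Proposition \ref{prop:tree}(a)}\label{app:treea}

Let $m=1$. Given $\calF_t$, a specified half edge $k$ of class $B$ is selected by a new vertex with spin $\sigma$ with probability
\begin{equation}\label{eq:rate}
\frac{\nu_t}{qt}\cdot\frac{1+\lambda\sigma\cdot s_k}{1+\kappa_t\lambda\sigma\cdot x_t},\qquad \nu_t=\frac{t\rho_B\kappa_t}{N_t}.
\end{equation}
It is selected by a vertex outside $B$ with a probability that does not depend on $k$, which we write as $(\theta_t-\nu_t)/t$. Put $\alpha_t=\theta_t+\lambda^2\nu_t$ and $e_t=|\eta_t-\eta^*|$. The quantities $\theta_t,\nu_t,\alpha_t$ are $\calG_t$-measurable and differ from $\theta,\nu,\alpha$ by $O(e_t)$.

Assume $\alpha+2\gamma\ge2$. Then $\gamma>1/2$, so $W$ exists. By Proposition \ref{prop:imbalance}, it suffices to show that $W\cdot\sigma_i$ is $\calG_\infty$-measurable for each $i$ of class $B$.

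\emph{Step 1: weights.} Take $n\ge i$ large and let $d=d_i(n)$. Give weight $\omega(k)=1$ to the half edges of $i$ in $G_n$ and weight zero to the other half edges of $G_n$. When a later edge selects $k$, give its head weight $\omega(k)$. Give its tail weight $\lambda\omega(k)$ if the new vertex has class $B$, and zero otherwise. The weights are determined by the record. Summing over half edges of class $B$ in $G_t$, let
\[
I_t=\sum_k|\omega(k)|,\qquad J_t=\sum_k\omega(k)^2,\qquad H_t=\sum_k\omega(k)s_k .
\]
For a uniform spin $\sigma$, $\E[(s+\lambda\sigma)(1+\lambda\sigma\cdot s)]=(1+\lambda^2)s$. So \eqref{eq:rate} gives
\begin{align*}
\E[I_{t+1}-I_t\mid\calF_t]&\le(\theta+\nu|\lambda|+Ce_t)I_t/t, &
\E[J_{t+1}-J_t\mid\calF_t]&\le(\alpha+Ce_t)J_t/t,\\
\E[H_{t+1}-H_t\mid\calF_t]&=\alpha_tH_t/t+O(|x_t|I_t/t), &
\E[|H_{t+1}-H_t|^2\mid\calF_t]&\le CJ_t/t .
\end{align*}
By supermartingale convergence, $J_t=O(t^\alpha)$ a.s.

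Fix $\gamma'\in(\gamma,\alpha)$. Let $S$ be the first $t\ge n$ with $e_t>t^{-\epsilon_0}$ or $|x_t|>t^{\gamma'-1}$. Then $\PP(S<\infty)\to0$ as $n\to\infty$. Since $\theta+\nu|\lambda|<1$, for large $n$,
\[
\E[I_t\one\{t<S\}\mid\calF_n]\le d\,t/n,\qquad \E[J_t\one\{t<S\}\mid\calF_n]\le Cd\,(t/n)^\alpha .
\]
Up to time $S$, the product $\prod_{n\le j<t}(1+\alpha_j/j)$ equals $(t/n)^\alpha(1+O(n^{-\epsilon_0}))$. Divide $H_t$ by $d$ times this product, and stop at $S$. The result is $\sigma_i$ plus a martingale plus a drift. Given $\calF_n$, the second moment of the martingale and the expected total variation of the drift are at most
\[
\frac Cd\sum_{t\ge n}\frac{(t/n)^{-\alpha}}t\le\frac Cd
\qquad\text{and}\qquad
C\sum_{t\ge n}t^{\gamma'-2}(t/n)^{1-\alpha}\le Cn^{\gamma'-1},
\]
respectively. So on $\{S=\infty\}$ the limit $H^{(n)}=\lim_t(n/t)^\alpha H_t/d$ exists a.s. Since $d_i(n)\to\infty$, we also have $H^{(n)}\to\sigma_i$ in probability as $n\to\infty$.

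\emph{Step 2: the estimator.} Let $\bar\omega_t=N_t^{-1}\sum_k\omega(k)$, and let $k_{t+1}$ be the half edge selected by vertex $t+1$. Define the $\calG_{t+1}$-measurable variable
\[
\xi_{t+1}=\one\{t+1\text{ has class }B\}\big(\omega(k_{t+1})-\kappa_t\bar\omega_t\big).
\]
Since $\bar\omega_t^2\le J_t/N_t$, we have $\E[\xi_{t+1}^2\mid\calF_t]\le CJ_t/N_t=O(t^{\alpha-1})$. With $\sigma$ uniform,
\[
\E[\xi_{t+1}\mid\calF_t]=\rho_B\kappa_t\,\E_\sigma\Big[\frac{\bar\omega_t+\lambda\sigma\cdot H_t/N_t}{1+\kappa_t\lambda\sigma\cdot x_t}-\bar\omega_t\Big]
=-\kappa_t\nu_t\lambda^2\,\frac{x_t\cdot H_t}t+O(|x_t|^2).
\]
Here $|x_t|^2=O(t^{2\gamma-2})=o(t^{\alpha+\gamma-2})$.

Let $A_T=\sum_{n\le t<T}t^{\alpha+2\gamma-3}$, which tends to infinity by hypothesis. The martingale part of $\sum_{n\le t<T}t^{\gamma-1}\xi_{t+1}$ has predictable variation $O(A_T)$, so it is $o(A_T)$ a.s. Therefore, a.s. on $\{S=\infty\}$,
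\begin{equation}\label{eq:estimator}
\lim_{T\to\infty}\ -\frac{n^\alpha}{\kappa\mu\,d\,A_T}\sum_{n\le t<T}t^{\gamma-1}\xi_{t+1}=W\cdot H^{(n)} .
\end{equation}
The left side is $\calG_\infty$-measurable. The right side tends to $W\cdot\sigma_i$ in probability as $n\to\infty$. This proves recoverability.

Under $\QQ$, use the same weights and the same statistic. The bound on $J_t$ still holds, and $\xi_{t+1}$ has conditional mean zero. So the limit in \eqref{eq:estimator} is a.s. zero for all $i$ and $n$. Under $\PP$ it is a.s. nonzero for some $i$ and $n$. Hence the laws of the record are mutually singular. The record is obtained from $G_\infty$ by the same randomization under both laws, so the laws of $G_\infty$ are mutually singular too. \qed

\section{Proof of Proposition \ref{prop:tree}(b)}\label{app:treeb}

Assume $\alpha+2\gamma<2$. Since $\gamma<\alpha<1$, we have $\gamma<2/3$, and we can choose $\gamma'$ and $z$ with
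\[
\gamma'>\max\{\gamma,1/2\},\qquad \max\{\alpha,1/2\}<z<2-2\gamma' .
\]
Let $\delta_t=t^{\gamma'-1}$. Call a labeled record \emph{good at $t$} if $|x_t|\le\delta_t$ and $e_t\le t^{-\epsilon_0}$.

\emph{Step 1: one step for two spin assignments.} Consider two assignments on the same record, both good at $t$. We omit the index $t$ from $x,x',R,D,w,w'$. Let $\bar\E$ average over the next step of the record under $\QQ$ and over independent uniform new spins $\sigma,\sigma'$. If the new vertex has class $B$, the average of $ww'$ over its selection is
\begin{equation}\label{eq:ww}
1+\frac{\kappa_t\lambda^2\,\sigma^{\top}(R-\kappa_txx'^{\top})\sigma'}{(1+\kappa_t\lambda\sigma\cdot x)(1+\kappa_t\lambda\sigma'\cdot x')}.
\end{equation}
Since $\E_\sigma[\sigma/(1+\kappa_t\lambda\sigma\cdot x)]=O(|x|)$, it follows that
\begin{equation}\label{eq:m0}
\bar\E[ww']=1+O(\delta_t^2|R|+\delta_t^4).
\end{equation}

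Next consider $\bar\E[ww'(D_{t+1}-D)]$. Vertices outside $B$ contribute $(\theta_t-\nu_t)D/t$. The contribution of the tail of a vertex of class $B$ is $\rho_B$ times the mean of $\sigma\sigma'^{\top}$ multiplied by \eqref{eq:ww}. This is $\lambda^2\nu_tD/t+O(\delta_t|R|+\delta_t^2)$. Its head contributes $(\nu_t/t)\sum_kf_x(s_k)f_{x'}(s'_k)^{\top}$, where
\[
f_x(s)=s\,\E_\sigma\frac{1+\lambda\sigma\cdot s}{1+\kappa_t\lambda\sigma\cdot x}.
\]
Every function on the vertices of a simplex is affine. So $f_x(s)-s$ is an affine function of $s$ with coefficients $O(|x|)$, and the head contributes $\nu_tD/t+O(\delta_t|R|+\delta_t^2)$. In total,
\begin{equation}\label{eq:m1}
\bar\E[ww'(D_{t+1}-D)]=\alpha_tD/t+O(\delta_t|R|+\delta_t^2).
\end{equation}

For $c\in\{1,2\}$ let $V_t=\exp(c|D_t|^2t^{-2z})$ and $h=2cD(t+1)^{-2z}$. Then $|h|=O(t^{1-2z})=o(1)$ and
\[
\ln\frac{V_{t+1}}{V_t}=-\frac{(2cz+o(1))|D|^2}{t^{2z+1}}+h\cdot(D_{t+1}-D)+O(t^{-2z}).
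\]
Expand the exponential of the middle term to second order, and note that $|h|^2=o(|D|^2t^{-2z-1})$. By \eqref{eq:m0} and \eqref{eq:m1}, for large $t$,
\begin{equation}\label{eq:treestep}
\ln\frac{\bar\E[ww'V_{t+1}]}{V_t}\le-\frac{(z-\alpha)|D|^2}{t^{2z+1}}+\frac{C\delta_t^2|D|}t+C(\delta_t^4+t^{-2z})
\le C\big(t^{4\gamma'+2z-5}+t^{-2z}\big).
\end{equation}
The right side is summable.

\emph{Step 2: conclusion.} Let $\Gamma_T$ be the event of being good at all $t\in[n_0,T]$. By Propositions \ref{prop:degree} and \ref{prop:imbalance}, $\PP(\Gamma_\infty)\to1$ as $n_0\to\infty$. Let $L_T$ be the density of $\PP(\cdot\cap\Gamma_T)$ with respect to $\QQ$ on $\calG_T$. Let brackets refer to the posterior given $\calG_T$ and $\Gamma_T$. Using $V_T\ge1$, apply \eqref{eq:treestep} with $c=1$ from $T$ down to $n$, and then with $c=2$ from $n$ down to $n_0$. This gives
\begin{equation}\label{eq:second}
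\E_{\QQ}\big[L_T^2\,\langle\exp(|D_n|^2n^{-2z})\rangle\big]\le C_0\qquad(n_0\le n\le T),
\end{equation}
where $C_0$ depends on $n_0$ but not on $n$ or $T$.

In particular, $\PP(A)\le\PP(\Gamma_\infty^c)+\sqrt{C_0\QQ(A)}$ for $A\in\calG_T$, and hence for $A\in\calG_\infty$. Taking $\QQ(A)=0$ and letting $n_0\to\infty$ proves absolute continuity.

For $\delta>0$ we have $\PP(\Gamma_T,L_T<\delta)\le\delta$. Reveal whether $\Gamma_T$ holds. Since $|R_n|\le q$, \eqref{eq:second} bounds the expected squared overlap given $\calG_T$ by
\[
q^2\big(\PP(\Gamma_\infty^c)+\delta\big)+CC_0\,\delta^{-1}n^{2z-2}.
\]
Let $T\to\infty$, $n\to\infty$, $\delta\to0$ and $n_0\to\infty$, in that order. Since $z<1$, Proposition \ref{prop:overlap} applies. \qed

\section{Proof of Proposition \ref{prop:graph}(a)}\label{app:grapha}

Put $p=\lambda^2$. We first describe the neighborhood of a typical vertex in the subgraph spanned by class $B$.

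Define a random rooted tree $\mathbb T$ by the following exploration of half edges of class $B$, with time scaled to $(0,1]$. Start with the $m$ tails of a root vertex born at a uniform time.
\begin{enumerate}
\item[(i)] A half edge born at time $a$ has further copies at the points of a Poisson process of intensity $\theta\,db/b$ on $(a,1]$. Each is the head of an edge whose tail has class $B$ with probability $\nu/\theta$.
\item[(ii)] A head born at time $b$, whose source is not yet known, is a copy of a half edge born at a uniform time in $(0,b)$. That half edge is a tail with probability $1-\theta$, a head whose tail has class $B$ with probability $\nu$, and another head with probability $\theta-\nu$.
\item[(iii)] When a tail of class $B$ is reached, so are the other tails of its vertex. Each edge leaving that vertex and not yet examined has a head of class $B$ with probability $\kappa$.
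\end{enumerate}
All choices are independent. Half edges related by copying belong to the same vertex. The edges of $\mathbb T$ are those with both ends of class $B$. Each vertex has finitely many half edges a.s. Given $\mathbb T$, give the root a uniform spin, and propagate spins along edges with transition probabilities $(1+\lambda\sigma\cdot\sigma')/q$.

\begin{lemma}\label{lem:local}
Condition on any value of $\calF_n$. For each fixed radius, the ball around a uniform vertex in the subgraph of $G_t$ spanned by class $B$, with its spins, converges in distribution to the ball around the root of $\mathbb T$.
\end{lemma}

\begin{proof}
Condition also on the labels of all vertices and all heads. The heads added after time $n$ then copy independent, uniformly chosen, earlier half edges with their own label. By $\eta_t\to\eta^*$ and the martingale strong law, the number of steps up to time $bt$ with vertex label $u$ and head labels $v_1,\ldots,v_m$ is a.s. $(b+o(1))t\rho_u\prod_jK(u,v_j)$, uniformly in $b\le1$. In particular, per unit time class $B$ gains $(1-\theta)\zeta$ tails and $\theta\zeta$ heads, of which $\nu\zeta$ have tails of class $B$.

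Revealing the source of a head is a uniform draw, which gives (ii) in the limit. Revealing the copies of a half edge is a family of independent trials with success probability $(1+o(1))q/(\zeta bt)$ at time $bt$, which gives (i). The product form of the frequencies gives (iii) and the law of the spins.

The limiting exploration of a ball a.s. uses finitely many moves, all at positive times. For a bounded number of moves at times bounded away from zero, the probability of hitting a step already visited, or of being affected by an earlier negative answer, tends to zero. The explorations can therefore be coupled to produce the same ball with probability tending to one.
\end{proof}

\begin{lemma}\label{lem:perc}
Under \eqref{eq:graph}, if the edges of $\mathbb T$ are independently open with probability $p$, the open cluster of the root is infinite with positive probability.
\end{lemma}

\begin{proof}
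Explore only across open edges. For the moment, allow all times in $(0,\infty)$, so that the rules are scale invariant. Call a head \emph{pending} if it has been reached but its source has not. The \emph{offspring} of a pending head are the pending heads found by applying (ii) to it once, and then applying (i) and (iii) exhaustively to what is found. For $z\ge0$, let $\phi(z)$ be the expected sum of $b^{-z}$ over the birth times $b$ of the offspring of a pending head born at time $1$. We claim that $\phi(z)>1$ for all $z\ge0$.

Let $\psi$ be the corresponding expected sum for the pending heads found by applying (i) to a half edge born at time $1$, and then applying (i) and (iii) exhaustively. Since $m\ge2$, $\psi>0$. A head reached from its tail contributes $1+\psi$. A vertex entered through one of its outgoing edges contributes $\chi=m\psi+(m-1)\kappa p(1+\psi)$. If $\phi(z)$ is finite, then $0<z<1$, $\psi$ is finite, and rules (i) and (ii) give
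\begin{align*}
z\psi&=\theta\psi+\mu\chi,\\
(1-z)\phi(z)&=\psi+\theta+\mu\chi+(1-\theta)\big[(m-1)\psi+m\kappa p(1+\psi)\big].
\end{align*}
Adding $\psi$ times the second equation to the first gives $z\psi+(1-z)\phi(z)\psi=\psi+g(\psi)$, with $g$ as in \eqref{eq:g}. Since $g(\psi)>0$, the claim follows.

The rest is the usual argument for a branching random walk with a barrier \cite{BLSW}. Keep an offspring of a head born at time $b$ only if it is reached in at most $M$ moves, all at times in $[b/M,Mb]$. The resulting functions $\phi_M$ are finite and continuous, and they increase to $\phi$. For large $M$, $\phi_M(z)\to\infty$ as $z\to\infty$. By compactness, we can fix $M$ with $\phi_*=\inf_{z\ge0}\phi_M(z)>1$.

By Cram\'er's theorem, the expected number of descendants in generation $k$ born no later than their ancestor is $\phi_*^{k+o(k)}$. By cyclically shifting the $k$ increments of log time, at least a fraction $1/k$ of this expectation comes from lines in which every generation is born no later than the ancestor. For large $k$, these lines define a supercritical Galton--Watson process. If it starts from a pending head born before time $1/M$, it never uses a time greater than $1$. The root has such a pending head with positive probability.
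\end{proof}

\begin{lemma}\label{lem:robust}
Under \eqref{eq:graph}, there is $\delta_1>0$ with the following property. Fix any $\epsilon\in(0,1)$ and any unit vector $u$, and reveal each spin of $\mathbb T$ independently with probability $\epsilon$. For some radius $d$, the conditional expectation of $u\cdot\sigma_{\rm root}$, given the ball of radius $d$ and its revealed spins, has second moment at least $\delta_1$.
\end{lemma}

\begin{proof}
By a theorem of Lyons \cite{Lyons}, if percolation with parameter $p<1$ on a locally finite rooted tree survives with positive probability, there is a unit flow $f$ from the root to infinity with $\sum_vf(v)^2p^{-|v|}<\infty$. Here $|v|$ is the depth of $v$. By Lemma \ref{lem:perc}, there is a constant $\mathcal E$ such that, with some probability $\delta>0$, $\mathbb T$ has a flow for which this sum is at most $\mathcal E$. On this event, following \cite{EKPS}, let
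\[
U=\epsilon^{-1}\lambda^{-d}\sum_{|v|=d}f(v)\,(u\cdot\sigma_v)\one\{v\text{ is revealed}\}.
\]
Given $\mathbb T$, the covariance of $u\cdot\sigma_v$ and $u\cdot\sigma_{v'}$ is $\lambda^{{\rm dist}(v,v')}$. So $\E[U\,u\cdot\sigma_{\rm root}\mid\mathbb T]=1$. Grouping pairs by their last common ancestor gives
\[
\E[U^2\mid\mathbb T]\le\mathcal E+\epsilon^{-1}\sum_{|v|=d}f(v)^2p^{-d},
\]
and the last sum tends to zero as $d\to\infty$. The Cauchy--Schwarz inequality and Fatou's lemma give the result with $\delta_1=\delta/(2\mathcal E)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graph}(a)]
Fix $i\ne j$ and work on the event that both have class $B$. Fix $n\ge\max\{i,j,t_o\}$ and an atom $F$ of $\calF_n$ on which $\sigma_i\ne\sigma_j$. Let $u$ be the unit vector in the direction of $\sigma_i-\sigma_j$ on $F$.

\emph{Step 1: overlap with side information.} Reveal the labels in $[n]$, and reveal each later label independently with probability $\epsilon$. Let $\Pi_t$ be what is revealed about $[t]$. For half edges $k,l$ of class $B$ in $G_t$, let
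\[
\bar s_k=\E[s_k\mid\calG_t,\Pi_t],\qquad c^\epsilon_{kl}=\E[s_k\cdot s_l\mid\calG_t,\Pi_t],\qquad c^0_{kl}=\E[s_k\cdot s_l\mid\calG_t].
\]
Counting only tails, Lemmas \ref{lem:local} and \ref{lem:robust} give
\[
\liminf_t\E\Big[N_t^{-1}\sum_k(u\cdot\bar s_k)^2\Bigm|F\Big]\ge\delta_2\triangleq(1-\theta)\delta_1 .
\]
Let $\Psi(c)=N_t^{-2}\sum_{k,l}(u\cdot s_k)(u\cdot s_l)c_{kl}$. Then $\Psi(c^\epsilon)$ is the average of $|R_t^{\top}u|^2$, where $R_t$ is the overlap of the true spins with a posterior sample given $\calG_t$ and $\Pi_t$. The same holds for $\Psi(c^0)$ with a sample given $\calG_t$. By Jensen's inequality,
$\Psi(c^\epsilon)\ge\big(N_t^{-1}\sum_k(u\cdot s_k)(u\cdot\bar s_k)\big)^2$.
Since $F$ is determined by $\calG_t$ and $\Pi_t$, it follows that $\liminf_t\E[\Psi(c^\epsilon)\mid F]\ge\delta_2^2$.

\emph{Step 2: removing the side information.} By the chain rule, the mutual informations between $\Pi_t$ and step $t+1$ of the record, given $\calG_t$, sum over $t<T$ to at most the entropy of $\Pi_T$. That entropy is at most $n\ln r+T\epsilon'$, where $\epsilon'\to0$ as $\epsilon\to0$. By Pinsker's inequality and \eqref{eq:pair},
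\[
\limsup_{T\to\infty}\frac1T\sum_{n\le t<T}\E\Big[N_t^{-2}\sum_{k,l}|c^\epsilon_{kl}-c^0_{kl}|\Big]\le C\sqrt{\epsilon'} .
\]
Choose $\epsilon$ small, depending on $\PP(F)$. Since $\delta_2$ does not depend on $\epsilon$, we get $\E[\Psi(c^0)\mid F]\ge\delta_2^2/2$ for infinitely many $t$.

Let $s'$ be a posterior sample given $\calG_t$, generated with independent randomness, and let $R_t$ be its overlap with the true spins. As $|R_t|\le q$,
\begin{equation}\label{eq:order}
\limsup_t\PP\big(|R_t^{\top}u|\ge\delta_2/2\bigm|F\big)\ge\delta_3\triangleq\delta_2^2/(4q^2).
\end{equation}
The constant $\delta_3$ does not depend on $n$ or $F$.

\emph{Step 3: a test.} Consider the vertices of class $B$ in $(t,2t]$ whose first edge selects a half edge that $i$ has in $G_t$, and whose second edge selects a half edge $l$ of class $B$ in $G_t$. Let $U_i$ be the sum of $s'_l$ over these vertices, divided by $d_i(t)$. Define $U_j$ in the same way. The martingale part of $U_i$ has predictable variation $O(1/d_i(t))$. By \eqref{eq:pair}, its compensator is $c_1(x'_t+\lambda^2R_t^{\top}\sigma_i)+o(1)$, where $c_1=\rho_B\kappa^2/(2\zeta)$. Hence
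\[
U_i-U_j-c_1\lambda^2R_t^{\top}(\sigma_i-\sigma_j)\to0\quad\text{in probability.}
\]
Let $A_t=\{|U_i-U_j|\ge c_1\lambda^2\delta_2/2\}$. Then $\PP(A_t,\sigma_i=\sigma_j)\to0$. Distinct spins are at distance at least $2$, so \eqref{eq:order} gives $\limsup_t\PP(A_t\mid F)\ge\delta_3$.

Let $\varrho=\PP(\sigma_i=\sigma_j\mid\calG_\infty)$. The event $A_t$ depends only on the record and independent randomness. So $\E[\varrho\one_{A_t}]\to0$, and hence $\PP(A_t,\varrho>0)\to0$. It follows that $\PP(\varrho=0\mid F)\ge\delta_3$.

This holds for all large $n$ and every atom $F$ on which $\sigma_i\ne\sigma_j$. By L\'evy's zero--one law, $\varrho=0$ a.s. on $\{\sigma_i\ne\sigma_j\}$. Thus $\E[\varrho(1-\varrho)]=0$, as required.
\end{proof}

\section{Proof of Proposition \ref{prop:graph}(b)}\label{app:graphb}

Now the spins are $\pm1$, and again $p=\lambda^2$. The hypothesis implies $\gamma<\theta<1/2$. The \emph{class record} lists the classes of all vertices and heads. It determines $N_t$ and $\kappa_t$. Let $b_t$ indicate that vertex $t+1$ has class $B$, and let $k_t$ be the number of its edges with a head of class $B$.

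Under $\QQ$, given the class record, those $k_t$ edges select independent uniform half edges of class $B$. In this appendix, $\bar\E$ averages over these selections and over independent uniform new spins, with the class record fixed. Selections within other classes carry no further information about the spins and are ignored.

\begin{lemma}\label{lem:step}
For two spin assignments on the same record, with $N_t\geq1$, and for $a$ in a bounded subset of $[0,\infty)$,
\[
\ln\bar\E\big[w_tw_t'\,e^{aN_{t+1}R_{t+1}^2/2}\big]\le\big(aN_t+g_t(a)\big)R_t^2/2+C\big(x_t^2+x_t'^2+1/N_t\big),
\]
where, with $b=b_t$ and $k=k_t$,
\[
g_t(a)=-a(k+mb)+k(2a+a^2)+b\big[m^2a^2+2mkp\,a(1+a)+k(k-1)p^2(1+a)^2\big].
\]
\end{lemma}

\begin{proof}
Drop the index $t$. By reversing all spins of one assignment, assume $R\ge0$. Let $h=aD/N_{t+1}=aR+O(1/N)$. Since $N_{t+1}=N+k+mb$,
\[
aN_{t+1}R_{t+1}^2/2=a(N-k-mb)R^2/2+h(D_{t+1}-D)+O(1/N).
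\]
It remains to bound $\Phi=\bar\E[ww'e^{h(D_{t+1}-D)}]$. Put $\phi_0=\cosh h+R\sinh h$ and $\phi_1=R\cosh h+\sinh h$. Hoeffding's lemma gives $\phi_0\le e^{Rh+h^2/2}$. Also $0\le\phi_1/\phi_0\le\min\{1,R+h\}$.

If $b=0$, then $\Phi=\phi_0^k$, and the result follows. If $b=1$, then
\[
\Phi=\E_{\sigma,\sigma'}\frac{e^{mh\sigma\sigma'}\big[\phi_0+p\sigma\sigma'\phi_1+\lambda\sigma(x\cosh h+x'\sinh h)+\lambda\sigma'(x'\cosh h+x\sinh h)\big]^k}{(1+\kappa_t\lambda\sigma x)^m(1+\kappa_t\lambda\sigma'x')^m}.
\]
This expression is smooth in $(x,x')$ and unchanged under $(x,x')\mapsto(-x,-x')$. Its value $\Phi_0$ at $x=x'=0$ is bounded below. So $\ln\Phi\le\ln\Phi_0+C(x^2+x'^2)$.

We have $\Phi_0=\phi_0^k\,\E[e^{H\tau}(1+v\tau)^k]$, where $\tau$ is a uniform sign, $H=mh$ and $v=p\phi_1/\phi_0$. The power series in $\tau$ has nonnegative coefficients. So replacing $\tau$ by a standard normal variable $\xi$ can only increase the expectation. Moreover,
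\[
\E[e^{H\xi}(1+v\xi)^k]=e^{H^2/2}\sum_{j\le k/2}\frac{k!\,v^{2j}(1+vH)^{k-2j}}{(k-2j)!\,2^jj!}
\le\exp\Big(\frac{H^2}2+kvH+\frac{k(k-1)v^2}2\Big).
\]
Substituting $v\le p(R+h)$ and $h=aR+O(1/N)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graph}(b)]
\emph{Step 1: a block inequality.} Fix $a>0$ with $g(a)<0$. The time averages of $k_t$, $mb_t$, $b_tk_t$ and $b_tk_t(k_t-1)$ converge a.s. to $\theta\zeta$, $(1-\theta)\zeta$, $\nu\zeta$ and $(m-1)\kappa\nu\zeta$. Hence the time average of $g_t(a)$ converges to $\zeta g(a)$.

Let $n_0<n_1<\cdots$ be consecutive terms of the sequence $\lceil(1+\iota)^k\rceil$, with $\iota>0$ small and $n_0$ large. Block $j$ is the interval $[n_j,n_{j+1}]$. Within each block separately, start from $a_{n_{j+1}}=a$ and define $a_t=a_{t+1}+g_t(a_{t+1})/N_t$ backward. Then $a_t=a+O(\iota)$ throughout the block, and the value at its start is $a+\iota g(a)+O(\iota^2)+o(1)$.

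We can therefore fix $\iota$, and $a'>0$ with $0<a-a'<1$, so that the following holds with probability tending to one as $n_0\to\infty$:
\begin{equation}\label{eq:classgood}
N_t\ge\zeta t/2\ \text{ for all }t\ge n_0,\quad\text{and in every block }\ a/2\le a_t\le2a\ \text{ and }\ a_{n_j}\le a' .
\end{equation}
Let $\delta=(a-a')/16$. Choose $\epsilon\in(0,1/4)$ with
\begin{equation}\label{eq:eps}
(1-\delta)(1+\iota)^{2\epsilon}<1 .
\end{equation}
Call a spin assignment \emph{good} in a block if $|x_t|\le t^{\epsilon-1/2}$ throughout the block. Write $N_{(j)}$ and $R_{(j)}$ for $N_t$ and $R_t$ at $t=n_j$. Under \eqref{eq:classgood}, iterating Lemma \ref{lem:step} over block $j$ gives
\begin{equation}\label{eq:block}
\bar\E\Big[\one\{\text{both are good}\}\,e^{aN_{(j+1)}R_{(j+1)}^2/2}\prod_{n_j\le t<n_{j+1}}w_tw_t'\Big]
\le\exp\big(a'N_{(j)}R_{(j)}^2/2+Cn_j^{2\epsilon}\big).
\end{equation}

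\emph{Step 2: side information.} Let $T=n_J$. Reveal $\calF_{n_0}$, the class record up to time $T$, the values $x_{n_1},\ldots,x_{n_J}$, and whether the true spins are good in all blocks. For $j\ge1$, let $\calS_j$ be the set of vectors in $\{\pm1\}^{N_{(j)}}$ whose average is the revealed value $x_{n_j}$. Let $\calS_0$ contain only the revealed vector of half edge spins at time $n_0$. Starting from half edge spins $s\in\calS_j$, define
\[
p_j=\bar\E\Big[\one\{\text{good in block $j$, ending in }\calS_{j+1}\}\prod_{n_j\le t<n_{j+1}}w_t\Big].
\]
By symmetry, $p_j$ does not depend on $s\in\calS_j$.

Given $\calF_{n_j}$, the probability that block $j$ is good, with a specified class record and final average, equals $p_j$ times the conditional $\QQ$-probability of that class record. There are at most $Cn_j$ possible final averages. So the probability that block $j$ is good and $p_j<n_j^{-3}$ is at most $Cn_j^{-2}$.

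Call the revealed information \emph{regular} if \eqref{eq:classgood} holds up to time $T$, all blocks are good, and $p_j\ge n_j^{-3}$ for all $j<J$. By Proposition \ref{prop:imbalance} and the above, this has probability tending to one as $n_0\to\infty$, uniformly in $J$. Condition on a regular value. Until the last paragraph, $\E$ refers to this conditional law, and $\E_\QQ$ refers to $\QQ$ given the class record. Constants do not depend on the regular value or on $J$.

At the end of each block, renumber the half edges of class $B$ by an independent uniform permutation, which is observed. Let $Y_j$ consist of the selections in block $j$, in the current numbering, and the permutation at its end. Under $\QQ$ the $Y_j$ are independent.

For $s\in\calS_j$ and $\tilde s\in\calS_{j+1}$, let $M_j(s,\tilde s)$ be $p_j^{-1}$ times the average, over the new spins only, of $\one\{\text{good, ending at }\tilde s\}\prod_t w_t$. It is a function of $Y_j$. The conditional joint law of the $Y_j$ and the half edge spins $s^j$ at the times $n_j$ is
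\[
\prod_{j<J}\QQ(Y_j)M_j(s^j,s^{j+1}).
\]
The renumbering has two consequences. First, $\E_\QQ M_j(s,\tilde s)=1/|\calS_{j+1}|$. Second, $\E_\QQ[M_j(s,\tilde s)M_j(s',\tilde s')]$ depends on $(\tilde s,\tilde s')$ only through their overlap. This is because pairs in $\calS_{j+1}^2$ with the same overlap differ by a permutation.

\emph{Step 3: contraction backward in time.} Define $\Lambda_J=1$ and $\Lambda_j(s)=\sum_{\tilde s}M_j(s,\tilde s)\Lambda_{j+1}(\tilde s)$. Let $L_j$ be the average of $\Lambda_j$ over $\calS_j$. By the first consequence, $L_j$ is the density of $(Y_j,\ldots,Y_{J-1})$ with respect to $\QQ$.

Where $L_j>0$, let $A_j(R)$ be the average of $\Lambda_j(s)\Lambda_j(s')/L_j^2$ over the pairs in $\calS_j^2$ with overlap $R$. Summing over the at most $N_{(j)}+1$ possible overlaps, let
\[
Z_j=\sum_RA_j(R)\,e^{-a'N_{(j)}R^2/2}.
\]

We have two bounds on $A_j$ for $j\ge1$. Write $N=N_{(j)}$ and $x=x_{n_j}$. The first bound is $A_j(R)\le Z_je^{a'NR^2/2}$. For the second, note that $A_j$ has mean one over a uniform pair in $\calS_j^2$. By the method of types, the fraction of pairs with overlap $R$ is at least $(N+1)^{-4}e^{-NI}$, where $I$ is the mutual information of their joint type. Bounding $I$ by the $\chi^2$ divergence gives
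\[
I\le\frac{(R-x^2)^2}{(1-x^2)^2}\le8R^2+8x^4 .
\]
Since $Nx^4\le C$, we get $A_j(R)\le CN^4e^{8NR^2}$. The geometric mean of the two bounds, with weights $1-\delta$ and $\delta$, gives
\begin{equation}\label{eq:interp}
A_j(R)\le CN^4Z_j^{1-\delta}e^{aNR^2/2}.
\end{equation}

Let $1\le j<J$, and let $s,s'\in\calS_j$ have overlap $R$. By the second consequence of the renumbering,
\[
\E_\QQ[\Lambda_j(s)\Lambda_j(s')\mid Y_{j+1},\ldots]
=L_{j+1}^2\sum_{\tilde s,\tilde s'}\E_\QQ[M_j(s,\tilde s)M_j(s',\tilde s')]\,A_{j+1}(\tilde R),
\]
where $\tilde R$ is the overlap of $\tilde s$ and $\tilde s'$. By \eqref{eq:interp}, \eqref{eq:block} and $p_j\ge n_j^{-3}$, this is at most $L_{j+1}^2Z_{j+1}^{1-\delta}\exp(a'N_{(j)}R^2/2+Cn_j^{2\epsilon})$. Polynomial factors have been absorbed in the last term. Therefore
\[
\E_\QQ[L_j^2Z_j\mid Y_{j+1},\ldots]\le L_{j+1}^2Z_{j+1}^{1-\delta}e^{Cn_j^{2\epsilon}},
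\qquad\text{and so}\qquad
\E\Big[\frac{L_j}{L_{j+1}}\,\frac{Z_j}{Z_{j+1}^{1-\delta}}\Big]\le e^{Cn_j^{2\epsilon}} .
\]
Since $\E[L_{j+1}/L_j]\le1$, we have $\E\ln(L_j/L_{j+1})\ge0$. So taking logarithms and using Jensen's inequality removes the likelihood ratio:
\[
\E\ln Z_j\le(1-\delta)\,\E\ln Z_{j+1}+Cn_j^{2\epsilon}.
\]
As $Z_J\le N_{(J)}+1$, iteration and \eqref{eq:eps} give a bound that is uniform in the horizon $J$:
\begin{equation}\label{eq:uniform}
\E\ln Z_j\le Cn_j^{2\epsilon}.
\end{equation}

\emph{Step 4: the overlap.} Let $\Omega=\langle\exp((a-a')N_{(j)}R_{(j)}^2/2)\rangle$, for the posterior given the revealed information and $Y_0,\ldots,Y_{J-1}$. Average $L_0^2\Omega$ over $Y_0,\ldots,Y_{j-1}$ under $\QQ$. As in Step 3, the product $\Lambda_j(s)\Lambda_j(s')$ may be replaced by $L_j^2A_j(R)$, which is at most $L_j^2Z_je^{a'N_{(j)}R^2/2}$. Applying \eqref{eq:block} to blocks $j-1,\ldots,0$ gives
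\[
\E_\QQ[L_0^2\,\Omega\mid Y_j,\ldots]\le L_j^2Z_j\exp(Cn_0+Cn_j^{2\epsilon}).
\]
The same use of Jensen's inequality, together with \eqref{eq:uniform}, gives $\E\ln\Omega\le C(n_0+n_j^{2\epsilon})$. Also $\ln\Omega\ge(a-a')N_{(j)}\langle R_{(j)}^2\rangle/2$.

Now remove the conditioning. Revealing information only increases the expected squared overlap. So, for the posterior given $\calG_T$,
\[
\E\langle R_{n_j}^2\rangle\le\PP(\text{not regular})+C\,\frac{n_0+n_j^{2\epsilon}}{n_j}.
\]
Let $J\to\infty$, then $j\to\infty$, and then $n_0\to\infty$. The overlap given $\calG_\infty$ tends to zero along the sequence $\lceil(1+\iota)^k\rceil$, and Proposition \ref{prop:overlap} completes the proof.
\end{proof}

\end{document}
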